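\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lb}{\overline{L}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Losses that admit robust classifiers]{On the losses for which multiclass adversarial training has a solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

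\begin{abstract}
We determine the loss functions for which agnostic multiclass adversarial training has a Borel solution for every data distribution. For the distributionally robust model the criterion is explicit. The loss defines a graph on the labels, and solutions exist for all costs if and only if each connected component of this graph is bipartite or has a convex set of attainable losses. In particular, convexity is necessary when three or more labels are treated symmetrically. For the closed-ball model we find a strictly weaker necessary and sufficient condition. It yields optimal hard classifiers for ordinal and hierarchical losses, and for abstention exactly when its price is at most $1/2$. With finitely many predictions, the same condition separates polynomial-time solvability from NP-hardness. For the open-ball model, solutions exist for every loss and every radius. These results contain the existence theorem of Garc\'ia Trillos, Jacobs and Kim, which concerns one linear loss under a compactness hypothesis.
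\end{abstract}

\maketitle

\section{Introduction}

A classifier that is accurate on clean data may fail on inputs that have been changed only slightly. Adversarial training responds by charging the learner for the worst admissible perturbation of each input. When the learner may use any measurable rule, a solution of this problem is the robust counterpart of the Bayes classifier. Questions about consistency, uniqueness and regularity usually take such a solution as their starting point.

Without an adversary the risk is minimized separately at each input, and the shape of the loss has no bearing on existence. An adversary couples the predictions made at different inputs. A minimizing sequence may then oscillate on finer and finer scales, and it need not have a measurable limit with the same risk.

Garc\'ia Trillos, Jacobs and Kim \cite{GJK} proved that Borel solutions exist for soft classifiers with the linear loss $1-a_i$, and asked for an analogue for other losses. For convex losses it is natural to remove oscillations by averaging. Many classification problems, however, involve a nonconvex loss or a finite set of decisions, and then averaging is unavailable.

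This paper gives a necessary and sufficient condition on the loss in each of the three models of \cite{GJK}. What replaces convexity is the possibility of merging two predictions by a \emph{random} symmetric rule that does not increase the loss on average. If such a rule exists, we use it to turn the Young measure of a minimizing sequence into a solution. If none exists, we construct a data distribution that has no solution. For general costs we then identify the losses that have such a rule: they are the products of convex losses and of losses that behave as in the two-class case.

\subsection{Organization of the paper}
Section \ref{sec:setup} describes the models, states the theorems and compares them with earlier work. Section \ref{sec:tools} develops the two consequences of having, or lacking, a merging rule. The theorems are proved in section \ref{sec:proofs}, one model at a time, and section \ref{sec:conclusion} lists open questions. The appendix contains the measurability arguments and the construction of a norm.

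\section{Set-up and main results}\label{sec:setup}

Let $(\X,d)$ be a Polish space and $\Y=\{1,\dots,K\}$. A data distribution is a Borel probability measure $\mu$ on $\X\times\Y$, and $\mu_i:=\mu(\cdot\times\{i\})$. Predictions belong to a set $\A$, and $\ell_i(a)$ is the loss of the prediction $a$ when the label is $i$. We write $\ell=(\ell_1,\dots,\ell_K)$. The following is assumed throughout.

\begin{assumption}\label{ass:loss}
$\A$ is a nonempty compact metric space, each $\ell_i:\A\to[0,\infty]$ is continuous, and $\A_0:=\{a:\ell(a)\in\R^K\}$ is dense in $\A$.
\end{assumption}

This covers every nonnegative loss matrix on a finite set of decisions and every nonnegative continuous loss on the probability simplex, including the cross-entropy. A nonnegative loss on a noncompact space of scores fits after taking for $\A$ the closure of its range in $[0,\infty]^K$. Some such completion is needed even without an adversary.

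Inequalities between vectors are coordinatewise. The \emph{loss set} is
\[
L:=\Lb\cap\R^K,\qquad\text{where}\quad \Lb:=\{u\in[0,\infty]^K:\ \ell(a)\le u\text{ for some }a\in\A\}.
\]
Both sets are nonempty and upward closed, $\Lb$ is compact, and $L$ is closed in $\R^K$. For $S\subseteq\Y$, let $L_S$ be the projection of $L$ to $\R^S$. If $\A$ and all the $\ell_i$ are convex, then so is $L$.

The set $\F$ of classifiers consists of all Borel maps $f:\X\to\A$. A \emph{cost} is a Borel function $c:\X\times\X\to[0,\infty]$ that vanishes on the diagonal. Put
\[
R(f,\widetilde\mu):=\sum_{i}\int\ell_i(f)\,d\widetilde\mu_i,\qquad
C(\mu,\widetilde\mu):=\sum_i\inf_{\pi_i\in\Gamma(\mu_i,\widetilde\mu_i)}\int c\,d\pi_i,
\]
where $\Gamma$ denotes the set of couplings. The \emph{distributionally robust (DRO) model} is
\begin{equation}\label{eq:DRO}
R_c^*:=\inf_{f\in\F}R_c(f),\qquad R_c(f):=\sup_{\widetilde\mu}\{R(f,\widetilde\mu)-C(\mu,\widetilde\mu)\}.
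\end{equation}
Here the payoff $R-C$ is $-\infty$ whenever $C=\infty$. Constant classifiers show that $R_c^*<\infty$. A \emph{saddle point} is a pair $(f^*,\widetilde\mu^*)$ in which each component is a best response to the other.

The \emph{closed-ball model} with radius $\varepsilon>0$ is
\begin{equation}\label{eq:closed}
\inf_{f\in\F}\sum_i\int\sup_{d(x,z)\le\varepsilon}\ell_i(f(z))\,d\mu_i(x),
\end{equation}
and the \emph{open-ball model} uses $d(x,z)<\varepsilon$ instead. The integrands are universally measurable, and we complete the measures without changing notation. By Lemma \ref{lem:potentials} below, both models are instances of \eqref{eq:DRO}, with the cost that equals $0$ on the ball and $\infty$ outside it.

The hypothesis placed on the cost in \cite{GJK} is the following. We need it only for the existence of an optimal attack.

\begin{assumption}\label{ass:cost}
The cost $c$ is symmetric and lower semicontinuous. A sequence $(x_n,z_n)$ is precompact whenever $(x_n)$ is bounded and $\sup_nc(x_n,z_n)<\infty$.
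\end{assumption}

\subsection{Main results}

Let $e_1,\dots,e_K$ be the standard basis of $\R^K$.

\begin{definition}
The \emph{trade-off graph} of the loss has vertex set $\Y$. Distinct labels $i,j$ are adjacent if there are $p\in\R^K\setminus L$ and $r>0$ with $p+re_i\in L$ and $p+re_j\in L$.
\end{definition}

Thus two labels are adjacent when some unattainable vector of losses becomes attainable by giving ground on either of them.

\begin{theorem}\label{thm:DRO}
The following are equivalent.
\begin{enumerate}
\item For each connected component $S$ of the trade-off graph, $S$ is bipartite or $L_S$ is convex.
\item Problem \eqref{eq:DRO} has a Borel solution for every Polish space $\X$, every cost and every $\mu$.
\item Problem \eqref{eq:DRO} has a Borel solution for every compact metric space $\X$, every cost satisfying Assumption \ref{ass:cost} and every $\mu$.
\end{enumerate}
Moreover, a saddle point exists for all $\X$, all $\mu$ and all costs satisfying Assumption \ref{ass:cost} if and only if $L$ is convex.
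\end{theorem}

\begin{corollary}\label{cor:symmetric}
If $K=2$, every loss satisfies \textup{(1)--(3)}. If $K\ge3$ and $L$ is invariant under permutations of the labels, then \textup{(1)--(3)} hold if and only if $L$ is convex.
\end{corollary}

\begin{remark}
Nonconvex losses satisfying (1) exist for every $K\ge2$. Suppose that $\A\subset\R$ and each $\ell_i$ is monotone, as for any loss matrix with two decisions. If $\ell_i,\ell_j$ are nondecreasing, $\ell(a)\le p+re_i$ and $\ell(b)\le p+re_j$, then $\ell(\min\{a,b\})\le p$. So $i$ and $j$ are not adjacent. The same holds for two nonincreasing losses, and hence the graph is bipartite.
\end{remark}

The closed-ball model has solutions for more losses. To describe them we make the idea of a merging rule precise.

\begin{definition}\label{def:mean}
A \emph{random mean of arity $m$} for $L$ is a family of functions $\varphi_i:[0,\infty)^m\to[0,\infty)$, $i\in\Y$, depending in a jointly measurable way on a point $\omega$ of a probability space, such that:
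\begin{enumerate}
\item for every $\omega$, each $\varphi_i$ is symmetric and nondecreasing in each argument;
\item for every $\omega$ and all $u^1,\dots,u^m\in L$, the vector $\varphi(u^1,\dots,u^m):=(\varphi_i(u_i^1,\dots,u_i^m))_{i\in\Y}$ belongs to $L$;
\item $\E\,\varphi_i(s_1,\dots,s_m)\le(s_1+\dots+s_m)/m$ for all $i$ and $s$.
\end{enumerate}
It is \emph{equivariant} if $\varphi_i(s_1+r,\dots,s_m+r)=\varphi_i(s_1,\dots,s_m)+r$ for all $r\ge0$. When no arity is specified, $m=2$.
\end{definition}

\begin{theorem}\label{thm:closed}
Fix $\varepsilon>0$. The following are equivalent.
\begin{enumerate}
\item $L$ has a random mean.
\item Problem \eqref{eq:DRO} has a Borel solution for every Polish space $\X$, every cost with values in $\{0,\infty\}$ and every $\mu$.
\item Problem \eqref{eq:closed} has a Borel solution for every finite-dimensional normed space $\X$ and every compactly supported $\mu$.
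\end{enumerate}
\end{theorem}

We will see that the conditions of Theorem \ref{thm:DRO} amount to the existence of an \emph{equivariant} random mean. Part (b) of the next corollary shows that this is a stronger requirement.

\begin{corollary}\label{cor:examples}\leavevmode
\begin{enumerate}
\item[(a)] Let $\A$ be the vertex set of a finite tree, $\Y\subseteq\A$, and $\ell_i(a)=\beta_i(\operatorname{dist}(a,i))$, where $\beta_i:\{0,1,2,\dots\}\to[0,\infty)$ is nondecreasing and convex. Then the conditions of Theorem \ref{thm:closed} hold. This includes hard ordinal classification with the loss $|a-i|$ or $|a-i|^2$.
\item[(b)] Let $K\ge3$ and $\A=\Y\cup\{\bot\}$, with $\ell_i(j)=\mathbf 1_{i\ne j}$ and $\ell_i(\bot)=\alpha\in(0,1)$. The conditions of Theorem \ref{thm:closed} hold if and only if $\alpha\le1/2$. Those of Theorem \ref{thm:DRO} fail for every $\alpha$.
\item[(c)] Let $K\ge3$, let $\A$ be the probability simplex, and let $\ell_i(a)=1-a_i^q$ with $q>0$. The conditions of either theorem hold if and only if $q\le1$.
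\end{enumerate}
\end{corollary}

The loss of \cite{GJK} is the endpoint $q=1$ in (c). For finite $\A$, the boundary of existence is also a boundary of computational complexity.

\begin{corollary}\label{cor:complexity}
Fix a finite set $\A$ and a loss with rational values. Consider the task of computing the value of \eqref{eq:closed}, given a finite metric space, a radius and a distribution, all with rational data. If the conditions of Theorem \ref{thm:closed} hold, this can be done in polynomial time. Otherwise it is NP-hard.
\end{corollary}

In the third model no further condition on the loss is needed.

\begin{theorem}\label{thm:open}
If $c(x,\cdot)$ is upper semicontinuous for every $x$, then \eqref{eq:DRO} has a Borel solution. In particular, the open-ball model has a Borel solution for every $\varepsilon>0$.
\end{theorem}

\subsection{Discussion and literature review}

The closest earlier result is the main theorem of \cite{GJK}, which builds on the transport formulation in \cite{GJKmot}. It gives a Borel solution and a saddle point of \eqref{eq:DRO} for $\ell_i(a)=1-a_i$ under Assumption \ref{ass:cost}. The same paper deduces existence for closed balls, and for open balls outside a countable set of radii. For convex losses on the simplex, C.~A.~Garc\'ia Trillos and N.~Garc\'ia Trillos \cite{GG} obtain dual and barycentric formulations under a compactness hypothesis. They recover an optimal classifier provided that the dual problem has a solution and that the resulting rule is measurable. Zhang, Zhu, Yang and He \cite{ZZYH} prove attainment for the hard and the soft $0$-$1$ loss when $\mu$ is countably supported.

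For two classes, existence for the $0$-$1$ loss is studied in \cite{AFM,BGM,PJ}. Frank and Niles-Weed \cite{FN} treat monotone margin losses, convex or not, with closed balls in $\R^d$. The bipartite alternative in Theorem \ref{thm:DRO} extends this two-class phenomenon. These works give sufficient conditions, and we know of no earlier characterization of the losses for which solutions exist. The saddle point for convex $L$ comes from a standard minimax argument. We include it so that Theorem \ref{thm:DRO} contains the whole of the main theorem of \cite{GJK}.

Random means are a coordinatewise version of the \emph{symmetric fractional polymorphisms} of valued constraint satisfaction. On finite domains, Kolmogorov, Thapper and \v Zivn\'y \cite{KTZ} showed that these characterize exactness of the basic linear programming relaxation, and Thapper and \v Zivn\'y \cite{TZ} showed that finite-valued problems without them are NP-hard. Lemma \ref{lem:arity} adapts the leave-one-out iteration behind \cite[Theorem 4]{KTZ} to real variables. Proposition \ref{prop:alternative} is a compact version of the Farkas arguments customary in that subject. Attainment is automatic in those finite problems. Our contribution is to show that the same algebraic property decides attainment for general distributions, and to classify the losses that have it in equivariant form.

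Several other ingredients are borrowed. Passing from classifiers to potentials follows \cite{FN,GJKmot,GJK}. Obtaining Young measures as pointwise limits of averages is an idea of Balder \cite{Balder}. The parity functions in Lemma \ref{lem:oscillation} exploit the gap between approximate and exact measurable colorings, familiar from descriptive combinatorics \cite{CK}. The rounded midpoints on trees are those of Hirai \cite{Hirai}.

\section{Potentials and random means}\label{sec:tools}

\subsection{From classifiers to potentials}

For $f\in\F$ define the robust loss
\[
\Lambda_if(x):=\sup\{\ell_i(f(z))-c(x,z):\ c(x,z)<\infty\}\in[0,\infty].
\]
A \emph{potential} is a family $g=(g_i)_{i\in\Y}$ of Borel functions $g_i:\X\to[0,\infty]$ such that
\begin{equation}\label{eq:potential}
\big(g_i(x_i)+c(x_i,z)\big)_{i\in\Y}\in\Lb\qquad\text{for all }x_1,\dots,x_K,z\in\X.
\end{equation}
Its value is $J(g):=\sum_i\int g_i\,d\mu_i$. Increasing the $g_i$ preserves \eqref{eq:potential}. The next two lemmas are proved in the appendix.

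\begin{lemma}\label{lem:select}
There is a Borel map $\mathfrak s:\Lb\to\A$ with $\ell(\mathfrak s(u))\le u$. For each $\delta>0$ there is a Borel map $\mathfrak r_\delta:\Lb\to L\cap\Q^K$ with finite range such that $\mathfrak r_\delta(u)_i\le u_i+\delta$ for all $u$ and $i$.
\end{lemma}

\begin{lemma}\label{lem:potentials}
For $f\in\F$, the functions $\Lambda_if$ are universally measurable, $R_c(f)=\sum_i\int\Lambda_if\,d\mu_i$, and there is a potential $g$ with $J(g)=R_c(f)$. Conversely, for each potential $g$ there is $f\in\F$ with $R_c(f)\le J(g)$. Hence $R_c^*=\inf J$, and \eqref{eq:DRO} has a solution if and only if this infimum is attained.
\end{lemma}

\subsection{From a random mean to a robust classifier}

We first extend a random mean from two arguments to finitely many, and then to probability measures.

\begin{lemma}\label{lem:arity}
If $L$ has a random mean, then it has one of every arity $m\ge2$. The same holds for equivariant random means.
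\end{lemma}

\begin{proof}
Let $m\ge3$. We begin with an observation about sequences $a_t\in[0,\infty)^m$ that satisfy
\begin{equation}\label{eq:recursion}
a_{t+1}^k\le\frac1{m-1}\sum_{l\ne k}a_t^l\qquad(1\le k\le m,\ t\ge0).
\end{equation}
The average of the coordinates of $a_t$ decreases to a limit $\bar a$, and we claim that each coordinate tends to $\bar a$. Write \eqref{eq:recursion} as $a_{t+1}\le Pa_t$. The matrix $P$ is nonnegative, and all entries of $P^n$ tend to $1/m$ because $m\ge3$. From $a_{t+n}\le P^na_t$ we get $\limsup_na_n^k\le\bar a$ for each $k$. Since the averages tend to $\bar a$, the claim follows.

By induction, let $\varphi^1,\varphi^2,\dots$ be independent copies of a random mean of arity $m-1$. For a label $i$ and $s\in[0,\infty)^m$, set
\[
X_0:=s,\qquad X_{t+1}^k:=\varphi_i^{t+1}\big((X_t^l)_{l\ne k}\big),\qquad M_t:=\max_kX_t^k,
\]
and define $\psi_i(s):=\limsup_tM_t$. Permuting $s$ permutes each $X_t$, so $\psi_i$ is symmetric. It is also nondecreasing and jointly measurable, and it is equivariant if the $\varphi^t$ are.

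Given $u^1,\dots,u^m\in L$, run the iteration for each label $i$ from $(u_i^1,\dots,u_i^m)$. For every $t$ and $k$, the $K$ resulting values of $X_t^k$ form a vector of $L$. Thus $\psi(u^1,\dots,u^m)$ dominates a cluster point of vectors in $L$, and belongs to $\Lb$.

It remains to bound the expectation. The numbers $a_t^k:=\E X_t^k$ satisfy \eqref{eq:recursion}, so they have a common limit $\bar a\le\frac1m\sum_ks_k$. Let $W_t$ be obtained from $X_t$ by replacing both of its first two coordinates with their maximum. Symmetry and monotonicity give
\[
W_{t+1}^k\le\varphi_i^{t+1}\big((W_t^l)_{l\ne k}\big)\qquad\text{for all }k.
\]
So $b_t^k:=\E W_t^k$ satisfies \eqref{eq:recursion} too. As $b_t^3=a_t^3$, its common limit is also $\bar a$. Therefore
\[
\E|X_t^1-X_t^2|=2b_t^1-a_t^1-a_t^2\longrightarrow0.
\]
The same applies to every pair of coordinates, whence $\E M_t\to\bar a$.

Finally, $M_{t+1}\le\varphi_i^{t+1}(M_t,\dots,M_t)$, so $M_t$ is a nonnegative supermartingale. It converges almost surely, and Fatou's lemma gives $\E\psi_i(s)\le\bar a$. After discarding a null set, each $\psi_i$ is finite at all integer points, and hence everywhere.
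\end{proof}

Give $\mathcal P([0,\infty])$ the weak topology. For $\nu$ in this space, let $\langle\nu\rangle:=\int t\,d\nu(t)$ and let $\nu+r$ be the translate of $\nu$ by $r\in[0,\infty]$. Measures are ordered stochastically, that is, by their tails $\nu((t,\infty])$.

\begin{proposition}\label{prop:Phi}
If $L$ has a random mean, there are jointly measurable random functions $\Phi_i:\mathcal P([0,\infty])\to[0,\infty]$, nondecreasing for every $\omega$, such that:
\begin{enumerate}
\item[(a)] $\E\Phi_i(\nu)\le\langle\nu\rangle$ for all $i$ and $\nu$;
\item[(b)] for every $\omega$, $(\Phi_i(\nu_i))_i\in\Lb$ whenever $\nu_1,\dots,\nu_K$ are the marginals of a probability measure on $\Lb$.
\end{enumerate}
If the random mean is equivariant, one can also arrange that
\begin{enumerate}
\item[(c)] $\Phi_i(\nu+r)\le\Phi_i(\nu)+r$ for all $\omega$, $i$, $\nu$ and $r\in[0,\infty]$.
\end{enumerate}
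\end{proposition}

\begin{proof}
Let $\mathcal Q$ be the countable set of finitely supported probability measures on $\Q\cap[0,\infty)$ with rational weights. Each $q\in\mathcal Q$ is the empirical measure of a list of length $m!$ for all large $m$. Evaluate a random mean of arity $m!$ on this list, using the value $0$ if there is no such list. This defines a random element of the compact metrizable space $[0,\infty]^{\Y\times\mathcal Q}$. Let $(\Psi_i(q))$ be a subsequential limit in law. Lower semicontinuity gives $\E\Psi_i(q)\le\langle q\rangle$.

The following properties consist of countably many closed conditions, each valid for large $m$. We may therefore assume that they hold for every $\omega$:
\begin{itemize}
\item $\Psi_i$ is nondecreasing on $\mathcal Q$ (compare the sorted lists);
\item $(\Psi_i(q_i))_i\in\Lb$ if the $q_i$ are the marginals of a finitely supported probability measure on $L\cap\Q^K$ with rational weights;
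\item in the equivariant case, $\Psi_i(q+r)=\Psi_i(q)+r$ for rational $r\ge0$.
\end{itemize}

For $\delta>0$, write $q\preceq_\delta\nu$ if $q((t+\delta,\infty])\le(1+\delta)\nu((t,\infty])$ for all $t\ge0$. By right continuity it suffices to test rational $t$, so this is a Borel condition on $\nu$. Define
\[
\Phi_i^\delta(\nu):=\sup\{\Psi_i(q):q\in\mathcal Q,\ q\preceq_\delta\nu\},\qquad
\Phi_i(\nu):=\lim_{\delta\downarrow0}\Phi_i^\delta(\nu).
\]
The limit is monotone, and $\Phi_i$ is jointly measurable and nondecreasing. The family $\{q\preceq_\delta\nu\}$ contains the point mass at $0$ and is closed under taking the maximum of two tails. Its members satisfy $\langle q\rangle\le\delta+(1+\delta)\langle\nu\rangle$. Monotone convergence gives the same bound for $\E\Phi_i^\delta(\nu)$, and (a) follows.

For (b), push the given measure forward by $\mathfrak r_\delta$. Replace its finitely many weights by rational weights that sum to one and are at most $1+\delta$ times as large. The new marginals satisfy $q_i\preceq_\delta\nu_i$. Thus $(\Phi_i^\delta(\nu_i))_i$ dominates $(\Psi_i(q_i))_i$ and lies in $\Lb$. Now let $\delta\downarrow0$.

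For (c), let $r<\infty$, let $r'\ge r$ be rational, and let $q\preceq_\delta\nu+r$. The image $q'$ of $q$ under $t\mapsto(t-r')_+$ satisfies $q'\preceq_\delta\nu$ and $q\le q'+r'$. Hence $\Psi_i(q)\le\Phi_i^\delta(\nu)+r'$. Take the supremum over $q$, then let $r'\downarrow r$ and $\delta\downarrow0$.
\end{proof}

\begin{proposition}\label{prop:existence}
Problem \eqref{eq:DRO} has a Borel solution if $L$ has an equivariant random mean. If $c$ takes values in $\{0,\infty\}$, any random mean suffices.
\end{proposition}

\begin{proof}
Take potentials $g^n$ with $J(g^n)\to R_c^*$, and a dense sequence $(b_k)$ in the unit ball of $C([0,\infty])$. The vectors $(2^{-k}\,b_k\circ g_i^n)_{i,k}$ are bounded in the Hilbert space $\bigoplus_{i,k}L^2(\mu_i)$. Apply weak compactness and Mazur's lemma, and pass to an almost everywhere convergent subsequence. We obtain finitely supported probability vectors $(\lambda_n^N)_{n\ge N}$ such that
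\[
\nu_{i,x}^N:=\sum_{n\ge N}\lambda_n^N\,\delta_{g_i^n(x)}
\]
converges weakly for every $x$ outside a $\mu_i$-null Borel set. Redefine every $g_i^n$ to be $\infty$ on that set. The limit $\nu_{i,x}$ then exists for all $x$ and is Borel in $x$. Since $\langle\cdot\rangle$ is lower semicontinuous, Fatou's lemma gives
\begin{equation}\label{eq:young}
\sum_i\int\langle\nu_{i,x}\rangle\,d\mu_i(x)\le R_c^*.
\end{equation}

Put $g_i^\omega(x):=\Phi_i(\nu_{i,x})$, and fix $x_1,\dots,x_K,z$. By \eqref{eq:potential}, the measures $\nu^N_{i,x_i}+c(x_i,z)$ are the marginals of a probability measure on $\Lb$. By compactness, so are their limits. Proposition \ref{prop:Phi}(b) gives
\[
\big(\Phi_i(\nu_{i,x_i}+c(x_i,z))\big)_i\in\Lb.
\]
This vector is dominated by $(g_i^\omega(x_i)+c(x_i,z))_i$. That is trivial if $c$ takes values in $\{0,\infty\}$, and it is part (c) in the equivariant case. So $g^\omega$ is a potential for every $\omega$.

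Part (a), Tonelli's theorem and \eqref{eq:young} give $\E J(g^\omega)\le R_c^*$. Some $g^\omega$ therefore minimizes $J$, and Lemma \ref{lem:potentials} provides a solution.
\end{proof}

\subsection{Losses without a random mean}

Let $\mathcal K$ be $\{0\}$ or $\Q$. A \emph{$\mathcal K$-term} is a function
\[
T(y_1,\dots,y_n)=\max_{j\le n}\{\ell_i(y_j)-\kappa_j\},\qquad i\in\Y,\quad\kappa_j\in\mathcal K,\quad\min_j\kappa_j=0.
\]
It is continuous from $\A^n$ to $[0,\infty]$, and represents the robust loss of a point that has $n$ possible perturbations. We show that, without a random mean, some symmetric finite problem has no symmetric solution.

\begin{proposition}\label{prop:alternative}
Suppose that $L$ has no random mean and $\mathcal K=\{0\}$, or that $L$ has no equivariant random mean and $\mathcal K=\Q$. Then there are a finite set $U$ and a function $F:\A^U\times\A^U\to[0,\infty]$ with
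\begin{equation}\label{eq:F}
F(\alpha,\beta)=F(\beta,\alpha),\qquad F(\alpha,\alpha)>\min F\qquad\text{for all }\alpha,\beta,
\end{equation}
such that $F$ is a finite positive combination of $\mathcal K$-terms evaluated at coordinates of $(\alpha,\beta)$.
\end{proposition}

\begin{proof}
Let $D\subseteq\A_0$ be countable and dense, and let $\mathcal W$ be the compact metrizable space of symmetric maps $w:D\times D\to\A$. A \emph{test} $\tau$ consists of a $\mathcal K$-term $T$, of length $n$ say, and two tuples $a,b\in D^n$. It defines the function
\[
G_\tau(w):=T\big(w(a_1,b_1),\dots,w(a_n,b_n)\big)-\tfrac12\big(T(a)+T(b)\big),
\]
which is lower semicontinuous and bounded below. Adding a constant to all the $\kappa_j$ does not change $G_\tau$.

\emph{Step 1.} We claim that no $P\in\mathcal P(\mathcal W)$ satisfies $\int G_\tau\,dP\le0$ for all $\tau$. Suppose that one does, and draw $w$ from $P$. For $s,t\ge0$ and $\delta>0$, let $\varphi_i^\delta(s,t)$ be the supremum of $\ell_i(w(a,b))-\kappa$ over all $a,b\in D$ and $\kappa\in\mathcal K$ with
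\[
\ell_i(a)-\kappa<s+\delta,\qquad\ell_i(b)-\kappa<t+\delta.
\]
An empty supremum, which can occur only for $\mathcal K=\{0\}$, is $0$. We have $\varphi_i^\delta\ge0$. To see this for $\mathcal K=\Q$, take $a=b$ nearly minimizing $\ell_i$ and $\kappa$ slightly below $\min\ell_i$.

The tests bound the expected maximum over any finite set of such triples $(a,b,\kappa)$ by $\frac{s+t}2+\delta$. By monotone convergence, $\E\varphi_i^\delta(s,t)\le\frac{s+t}2+\delta$. So $\varphi_i:=\lim_{\delta\downarrow0}\varphi_i^\delta$ is jointly measurable and satisfies (1) and (3) of Definition \ref{def:mean}. Outside a null set it is finite everywhere.

If $u,v\in L$, there are $a,b\in D$ with $\ell_i(a)<u_i+\delta$ and $\ell_i(b)<v_i+\delta$ for all $i$. Then $\varphi^\delta(u,v)\ge\ell(w(a,b))$, and letting $\delta\downarrow0$ gives (2). If $\mathcal K=\Q$, shifting $\kappa$ gives equivariance for rational $r$, and monotonicity extends it to real $r$. This contradicts the hypothesis and proves the claim.

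\emph{Step 2.} By compactness of $\mathcal P(\mathcal W)$, finitely many tests $\tau_1,\dots,\tau_N$ already exclude every $P$. Consider the set of $\eta\in\R^N$ that dominate $(\int G_{\tau_k}dP)_k$ for some $P$. It is nonempty, closed, convex, upward closed and bounded below, and it does not contain $0$. Strict separation gives $\lambda\ge0$ such that $\lambda\cdot\eta$ has a positive infimum on this set. Because the set is bounded below, we may perturb $\lambda$ so that every $\lambda_k>0$. Then $\sum_k\lambda_kG_{\tau_k}(w)>0$ for all $w\in\mathcal W$.

Write $\tau_k=(T_k,a^k,b^k)$, and let $B\subseteq D$ be the finite set of entries of these tuples. For $y\in\A^{B\times B}$ put
\[
H(y):=\sum_k\lambda_kT_k\big((y(a_j^k,b_j^k))_j\big).
\]
If $p_1,p_2:B\times B\to B$ are the projections, then $2H(y)>H(p_1)+H(p_2)$ for every symmetric $y$.

Order $B$ linearly and let $U:=\{(a,b)\in B\times B:a\le b\}$. Define $y_{\alpha,\beta}(a,b)$ to be $\alpha(a,b)$ if $a\le b$, and $\beta(b,a)$ otherwise. Set
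\[
F(\alpha,\beta):=H(y_{\alpha,\beta})+H(y_{\beta,\alpha}).
\]
Since $y_{\alpha,\alpha}$ is symmetric, $F(\alpha,\alpha)>H(p_1)+H(p_2)=F(p_1|_U,p_2|_U)$.
\end{proof}

Let $\Theta:=\{0,1\}^{\N}$ carry the uniform product measure, and let $\sigma_k$ flip the $k$-th coordinate.

\begin{lemma}\label{lem:oscillation}
For $F$ as in Proposition \ref{prop:alternative}, the functional
\[
\mathcal I(h):=\sum_{k\ge1}2^{-k}\int_\Theta F\big(h(\theta),h(\sigma_k\theta)\big)\,d\theta
\]
has no minimizer among Borel maps $h:\Theta\to\A^U$.
\end{lemma}

\begin{proof}
Take $\alpha,\beta\in\A_0^U$. Let $h_N(\theta)$ be $\alpha$ or $\beta$ according to the parity of $\theta_1+\dots+\theta_N$. Then
\[
\mathcal I(h_N)\le F(\alpha,\beta)+2^{-N}\max\{F(\alpha,\alpha),F(\beta,\beta)\},
\]
and the maximum is finite. By continuity of $F$ and density of $\A_0$, we get $\inf\mathcal I=\min F<\infty$.

A minimizer $h$ would satisfy $F(h,h\circ\sigma_k)=\min F$ almost everywhere, for every $k$. Now $h\circ\sigma_k\to h$ in measure, since $h$ is a limit in measure of maps that depend on finitely many coordinates. A subsequence converges almost everywhere. Continuity then gives $F(h,h)=\min F$ almost everywhere, contrary to \eqref{eq:F}.
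\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Well-posedness of the DRO model}

We start with the meaning of the trade-off graph.

\begin{lemma}\label{lem:graph}\leavevmode
\begin{enumerate}
\item[(a)] $L=\prod_SL_S$, where $S$ runs over the connected components. In particular, each $L_S$ is closed.
\item[(b)] Let $M\subseteq\Y$ contain no edge, and let $u,v\in L$. The vector equal to $\min\{u_i,v_i\}$ for $i\in M$ and to $\max\{u_i,v_i\}$ for $i\notin M$ belongs to $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p\le t$ be vectors in $\R^K$ with $p\notin L$. For $Q\subseteq\Y$, let $p^Q$ agree with $p$ on $Q$ and with $t$ elsewhere. Choose $Q$ minimal such that $p^Q\notin L$. Raising any one coordinate $i\in Q$ to $t_i$ gives a point of $L$. Hence $Q$ is a clique, possibly empty.

For (a), suppose that $p\in\prod_SL_S$ but $p\notin L$. Choose $u^S\in L$ agreeing with $p$ on $S$, and let $t$ dominate all the $u^S$. The clique $Q$ lies in one component $S$, so $p^Q\ge u^S$. This contradicts $p^Q\notin L$.

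For (b), suppose that the stated vector $p$ is not in $L$, and take $t=\max\{u,v\}$. The clique $Q$ meets $M$ in at most one label. Thus $p^Q$ dominates $u$ or $v$, again a contradiction.
\end{proof}

The next proposition is the classification. Its proof shows that nonconvexity forces the mean of some label to act as a random minimum or maximum at small scales. This behavior then spreads along the edges, exchanging minimum and maximum at each step.

\begin{proposition}\label{prop:classification}
$L$ has an equivariant random mean if and only if condition \textup{(1)} of Theorem \ref{thm:DRO} holds.
\end{proposition}

\begin{proof}
Assume (1). On a component with $L_S$ convex, use $\varphi_i(s,t)=(s+t)/2$. On any other component, pick one side of a bipartition by a fair coin, and use the minimum on that side and the maximum on the other. By Lemma \ref{lem:graph} this is an equivariant random mean.

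Conversely, let $\varphi$ be an equivariant random mean. Since $\E\varphi_i(0,0)\le0$, we may assume that $\varphi_i(s,s)=s$ for all $\omega$ and $s$. Put $\chi_i(r):=\varphi_i(0,r)$, so that
\[
\varphi_i(s,t)=\min\{s,t\}+\chi_i(|s-t|),\qquad\E\chi_i(r)\le r/2.
\]
For $r,r'\ge0$ we have $\chi_i(r)\le\chi_i(r+r')\le\varphi_i(r',r+r')=\chi_i(r)+r'$. So both $\chi_i(r)$ and $r-\chi_i(r)$ are nonnegative and nondecreasing.

Call the label $i$ \emph{extremal} if $\mathbb P(\chi_i(r_i)=r_i)\ge1/2$ for some $r_i>0$. The bound on $\E\chi_i(r_i)$ then forces this probability to equal $1/2$, and forces $\chi_i(r_i)=0$ almost surely on the complementary event. By the two monotonicity properties, there is a fair $\{0,1\}$-valued random variable $\xi_i$ such that, almost surely,
\[
\chi_i(r)=\xi_i\,r\qquad\text{for all }r\in[0,r_i].
\]

\emph{Step 1: if $L_S$ is not convex, then $S$ contains an extremal label.}
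By the Bunt--Motzkin theorem \cite[Theorem 1.2.4]{Schneider}, a closed subset of Euclidean space is convex if every point has a unique nearest point in it. So some $p\in\R^S$ has two distinct nearest points $u,v\in L_S$. Both dominate $p$, because $L_S$ is upward closed.

For $i\in S$ with $u_i\ne v_i$, let $0\le s<t$ be the numbers $u_i-p_i$ and $v_i-p_i$ in increasing order. Put $\vartheta:=\chi_i(t-s)/(t-s)\in[0,1]$. Then
\begin{align*}
\E\big(\varphi_i(u_i,v_i)-p_i\big)^2&=\E\big((1-\vartheta)s+\vartheta t\big)^2\\
&\le\E\big[(1-\vartheta)s^2+\vartheta t^2\big]\le\frac{s^2+t^2}2.
\end{align*}
Equality throughout requires $\vartheta\in\{0,1\}$ almost surely and $\E\vartheta=1/2$, which makes $i$ extremal. Coordinates with $u_i=v_i$ are left unchanged by $\varphi$. Summing over $S$ gives
\[
\E|\varphi(u,v)-p|^2\le\operatorname{dist}(p,L_S)^2.
\]
Since $\varphi(u,v)\in L_S$, equality holds. So every $i$ with $u_i\ne v_i$ is extremal.

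\emph{Step 2: a neighbor $j$ of an extremal label $i$ is extremal, and $\xi_j=1-\xi_i$ almost surely.}
Let $p$ and $r$ witness the edge. For $s\in[0,r]$ set
\[
h(s):=\min\{t\in\R:\ p+se_i+te_j\in L\}.
\]
The minimum exists because $t=r$ is feasible and $L$ is closed and bounded below. The function $h$ is nonincreasing, and $h(0)>0\ge h(r)$. Hence there are $s<s'$ with $s'-s\le r_i$ and $h(s)>h(s')$. Let
\[
u:=p+se_i+h(s)e_j,\qquad v:=p+s'e_i+h(s')e_j.
\]
Almost surely on $\{\xi_i=0\}$, the vector $\varphi(u,v)\in L$ agrees with $u$ outside the coordinate $j$. By the definition of $h(s)$, its $j$-th coordinate is then at least $u_j$. This says that $\chi_j(r_j)=r_j$ for $r_j:=h(s)-h(s')$. Thus $j$ is extremal and $\xi_j=1$ almost surely on $\{\xi_i=0\}$. As both variables are fair, $\xi_j=1-\xi_i$.

If $L_S$ is not convex, the two steps show that every label of $S$ is extremal. For almost every $\omega$, the map $i\mapsto\xi_i(\omega)$ is then a proper two-coloring of $S$.
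\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:DRO}]
Propositions \ref{prop:classification} and \ref{prop:existence} show that (1) implies (2), and (2) contains (3).

\emph{Condition \textup{(3)} implies \textup{(1)}.}
Suppose that (1) fails. By Proposition \ref{prop:classification}, we can apply Proposition \ref{prop:alternative} and Lemma \ref{lem:oscillation} with $\mathcal K=\Q$. Put $Z:=\Theta\times U$ and regard $h$ as a map from $Z$ to $\A$. Index the terms of $F$ by a finite set $\mathcal T$, and repeat arguments so that they all have the same length $n$. For a given term, each pair $(k,\theta)$ in the definition of $\mathcal I$ specifies the $n$ points of $Z$ at which $h$ is evaluated. Taking image measures, we get
\begin{equation}\label{eq:I}
\mathcal I(h)=\sum_{\tau\in\mathcal T}\int_{Z^n}\max_j\{\ell_{i_\tau}(h(\zeta_j))-\kappa_{\tau,j}\}\,d\rho_\tau(\zeta)
\end{equation}
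with finite Borel measures $\rho_\tau$. Rescale $F$ so that their total mass is one.

Let $\X$ be the compact metrizable space $Z\sqcup(\mathcal T\times Z^n)$, and let $\mu_i:=\sum_{\tau:\,i_\tau=i}\delta_\tau\otimes\rho_\tau$. For $z\in Z$ set
\[
c((\tau,\zeta),z)=c(z,(\tau,\zeta)):=\min\{\kappa_{\tau,j}:\zeta_j=z\},\qquad\min\emptyset:=\infty.
\]
Let $c$ be $0$ on the diagonal and $\infty$ at all remaining pairs. Its sublevel sets are closed, so Assumption \ref{ass:cost} holds.

The value $\Lambda_{i_\tau}f(\tau,\zeta)$ is the larger of $\ell_{i_\tau}(f(\tau,\zeta))$ and the integrand of \eqref{eq:I} for $h=f|_Z$. Hence $R_c(f)\ge\mathcal I(f|_Z)$. Since $\min_j\kappa_{\tau,j}=0$, equality holds if $f(\tau,\zeta)$ is always a minimizer of $\ell_{i_\tau}$. A solution of \eqref{eq:DRO} would thus restrict to a minimizer of $\mathcal I$, and there is none.

\emph{Saddle points for convex $L$.}
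Let $c$ satisfy Assumption \ref{ass:cost}. Let $\Pi$ be the convex set of families $\pi=(\pi_i)$ of positive measures on $\X\times\X$ with first marginals $\mu_i$ and finite cost. Let $\mathcal U$ be the convex set of bounded continuous maps $u:\X\to L$. Put
\[
V(\pi,u):=\sum_i\int\big(u_i(z)-c(x,z)\big)\,d\pi_i(x,z).
\]
For every $u\in\mathcal U$ we have $\sup_\pi V(\pi,u)\ge R_c(\mathfrak s\circ u)\ge R_c^*$.

For $\delta>0$, the set $\Pi_{u,\delta}:=\{\pi:V(\pi,u)\ge R_c^*-\delta\}$ is weakly closed and has bounded cost. For compact $G\subseteq\X$ and $M<\infty$, the set $\{(x,z):x\in G,\ c(x,z)\le M\}$ is compact. Tightness of the $\mu_i$ and Markov's inequality now show that $\Pi_{u,\delta}$ is tight, hence compact.

These sets have the finite intersection property. Otherwise, for some $u^1,\dots,u^N$ and $\delta$, the convex set $\{(V(\pi,u^k))_k:\pi\in\Pi\}$ would miss $[R_c^*-\delta,\infty)^N$. Separation would give a convex combination $u$ of the $u^k$ with $\sup_\pi V(\pi,u)\le R_c^*-\delta$, which is impossible.

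So some $\pi^*$ satisfies $V(\pi^*,u)\ge R_c^*$ for all $u\in\mathcal U$. Let $\widetilde\mu^*$ consist of its second marginals. For $f\in\F$, the simple map $\mathfrak r_\delta\circ\ell\circ f$ is a limit in $L^1(\sum_i\widetilde\mu_i^*)$ of members of $\mathcal U$: approximate it by continuous maps and project onto the convex hull of its range. Letting $\delta\downarrow0$ yields
\[
R(f,\widetilde\mu^*)-C(\mu,\widetilde\mu^*)\ge R_c^*\qquad\text{for all }f\in\F.
\]
Together with a solution $f^*$ given by (2), $\widetilde\mu^*$ forms a saddle point.

\emph{Saddle points require convexity.}
If $L$ is not convex, there are $u,v\in L$ with $p:=(u+v)/2\notin L$. Put $m_i:=\min\ell_i\le p_i$. Take $\X=\{x_1,\dots,x_K,z\}$ and $\mu_i=\delta_{x_i}/K$. Let $c(x_i,z)=c(z,x_i)=p_i-m_i$, with infinite cost between distinct $x_i$.

No classifier has $\ell(f(z))\le p$, so $R_c(f)>\frac1K\sum_im_i$ for every $f$. On the other hand, an attack of finite cost moves some mass $t_i$ from each $x_i$ to $z$. One of $u,v$, say $u$, satisfies $t\cdot u\le t\cdot p$. Predicting $\mathfrak s(u)$ at $z$ and a minimizer of $\ell_i$ at $x_i$ gives a payoff of at most $\frac1K\sum_im_i$. Hence there is no saddle point.
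\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:symmetric}]
A graph on two vertices is bipartite. If $L$ is permutation invariant, the graph is complete or has no edges. In the first case, for $K\ge3$, condition (1) says that $L$ is convex. In the second, (1) holds and $L$ is a product of half-lines by Lemma \ref{lem:graph}.
\end{proof}

\subsection{Well-posedness of the closed-ball model}

To move the counterexample into a normed space we use the following lemma, proved in the appendix.

\begin{lemma}\label{lem:norm}
For all $K$ and $n$ there are a finite-dimensional normed space $E$ and continuous injections $x_i:[0,1]^n\to E$, $i\in\Y$, with the following property. For nonempty $S\subseteq\Y$ and tuples $\zeta^i\in[0,1]^n$, $i\in S$, the closed unit balls centered at the points $x_i(\zeta^i)$ have a common point if and only if some number is an entry of every $\zeta^i$.
\end{lemma}

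\begin{proof}[Proof of Theorem \ref{thm:closed}]
Proposition \ref{prop:existence} shows that (1) implies (2), and (2) contains (3).

Suppose that (1) fails, and repeat the construction around \eqref{eq:I} with $\mathcal K=\{0\}$. A term of length $n$ is now determined by its label, so we may take $\mathcal T=\Y$. We obtain a problem without a solution on $Z\sqcup(\Y\times Z^n)$, with a cost taking values in $\{0,\infty\}$.

In this problem we may set $g_i=\infty$ outside $\{i\}\times Z^n$ without changing $J(g)$. By Lemma \ref{lem:potentials}, the infimum of $\sum_i\int g_i\,d\rho_i$ is therefore not attained over the Borel functions $g_i:Z^n\to[0,\infty]$ that satisfy the following condition.
\begin{itemize}
\item[$(*)$] If the tuples $\zeta^i$, $i\in S$, have a common entry, then the vector with coordinates $g_i(\zeta^i)$ on $S$ and $\infty$ elsewhere belongs to $\Lb$.
\end{itemize}

Identify the Cantor space $Z$ with a compact subset of $[0,1]$. Take $E$ from Lemma \ref{lem:norm}, and rescale its norm so that the unit balls become balls of radius $\varepsilon$. The measures $\mu_i:=(x_i)_\#\rho_i$ have compact support. For the closed-ball problem on $E$, we may set $g_i=\infty$ outside $x_i(Z^n)$. By Lemma \ref{lem:norm}, condition \eqref{eq:potential} then becomes exactly $(*)$ for the functions $g_i\circ x_i$. Lemma \ref{lem:potentials} shows that \eqref{eq:closed} has no solution on $E$.
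\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
(a) Color the vertices properly with colors $1$ and $2$, and view the edges as unit segments. If the midpoint of $a,b\in\A$ is a vertex, let $o_1(a,b)=o_2(a,b)$ be that vertex. Otherwise let $o_e(a,b)$ be the end of color $e$ of the edge that contains the midpoint. Choose $e$ by a fair coin and put
\[
\varphi_i(s,t):=\max\{\ell_i(o_e(a,b)):\ \ell_i(a)\le s,\ \ell_i(b)\le t\},\qquad\max\emptyset:=0.
\]
Conditions (1) and (2) of Definition \ref{def:mean} are immediate.

For (3), assume that the set is nonempty, and let $k$ and $l$ be the largest distances from $i$ of the allowed $a$ and $b$. Distance in a tree is convex along paths, so every midpoint lies within $(k+l)/2$ of $i$. If $k+l=2n$, both $o_1$ and $o_2$ stay within distance $n$. If $k+l=2n+1$, both stay within distance $n+1$, and the one whose color corresponds to distances of the parity of $n$ stays within distance $n$. Convexity of $\beta_i$ now gives $\E\varphi_i(s,t)\le(\beta_i(k)+\beta_i(l))/2\le(s+t)/2$.

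(b), (c) Abstention with $\alpha\le1/2$ is the case of (a) in which the tree is a star with center $\bot$ and $\beta_i$ begins with the values $0,\alpha,1$. For every $\alpha$, the midpoint of $\ell(1)$ and $\ell(\bot)$ lies outside $L$, so the conditions of Theorem \ref{thm:DRO} fail by Corollary \ref{cor:symmetric}. The loss in (c) is convex for $q\le1$. It remains to exclude a random mean when $\alpha>1/2$ or $q>1$.

In both cases $L$ contains the vectors $\mathbf 1-e_i$. Suppose that there is a random mean, and put $y_i:=\Phi_i(\frac12\delta_0+\frac12\delta_1)$. For some $\omega$ we have $y_1+y_2+y_3\le3/2$. For distinct $i,j\le3$, apply Proposition \ref{prop:Phi}(b) to the uniform measure on $\{\mathbf 1-e_i,\mathbf 1-e_j\}$. It gives $a\in\A$ with $\ell_i(a)\le y_i$ and $\ell_j(a)\le y_j$.

In (b), some $y_i\le1/2<\alpha$. This forces $a=i$ for both pairs containing $i$, so the other two $y_j$ are at least $1$, a contradiction. In (c), the numbers $t_i:=(1-y_i)_+^{1/q}$ satisfy $t_i+t_j\le1$. Thus
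\[
\tfrac32\le t_1^q+t_2^q+t_3^q\le t_1+t_2+t_3\le\tfrac32.
\]
For $q>1$ this forces every $t_i\in\{0,1\}$, which is incompatible with a sum of $3/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complexity}]
Suppose that $L$ has a random mean. Given $p_z\in\mathcal P(\A)$ for $z\in\X$, let $\nu_{i,x}$ be the law with tails
\[
\nu_{i,x}((t,\infty])=\max_{d(x,z)\le\varepsilon}p_z(\ell_i>t).
\]
Minimizing $\sum_{i,x}\mu_i(\{x\})\langle\nu_{i,x}\rangle$ over $(p_z)$ is a linear program of polynomial size. Point masses show that its value is at most that of \eqref{eq:closed}. Conversely, $g_i(x):=\Phi_i(\nu_{i,x})$ is a potential, by monotonicity and Proposition \ref{prop:Phi}(b) applied to $\ell_\#p_z$. By part (a), $\E J(g)$ is at most the objective. The two values therefore agree.

For the other case we use the main theorem of \cite{TZ}. Let $\mathcal G$ be a finite set of rational-valued functions on powers of a finite set $\A$. Suppose that there is no random symmetric map $w:\A^2\to\A$ such that $\E\,T(w(a,b))\le(T(a)+T(b))/2$ for all $T\in\mathcal G$ and all tuples $a,b$, with $w$ applied coordinatewise. The theorem states that minimizing nonnegative rational combinations of functions from $\mathcal G$, applied to arbitrary tuples of variables, is then NP-hard, by reduction from Max-Cut.

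If $L$ has no random mean, let $\mathcal G$ consist of the terms of the function $F$ in Proposition \ref{prop:alternative}. A map $w$ as above, applied to minimizers $(\alpha,\beta)$ and $(\beta,\alpha)$ of $F$, would produce a minimizer on the diagonal. So there is none, and the theorem applies. Given a combination of terms, create a point for each variable and a point for each summand, the latter carrying the label and normalized weight of that summand. Put distance $1$ between a summand and its variables, and distance $2$ between all other pairs. With $\varepsilon=1$, the value of \eqref{eq:closed} is the normalized minimum of the combination.
\end{proof}

\subsection{Well-posedness of the open-ball model}

\begin{proof}[Proof of Theorem \ref{thm:open}]
Let $D\subseteq\X$ be countable and dense. Choose a minimizing sequence $f^n$ that converges pointwise on $D$ to a map $f:D\to\A$. Define the Borel functions
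\[
g_i(x):=\sup\big(\{0\}\cup\{\ell_i(f(z))-c(x,z):z\in D,\ c(x,z)<\infty\}\big).
\]
Then $g_i\le\liminf_n\Lambda_if^n$, so $J(g)\le R_c^*$ by Fatou's lemma. Given $z\in\X$, choose $z_k\in D$ with $z_k\to z$ and $f(z_k)\to a$ for some $a\in\A$. For all $i$ and $x_i$,
\[
\ell_i(a)\le g_i(x_i)+\limsup_kc(x_i,z_k)\le g_i(x_i)+c(x_i,z).
\]
So $g$ is a potential, and Lemma \ref{lem:potentials} applies. The cost of the open-ball model is upper semicontinuous.
\end{proof}

\section{Conclusion and future works}\label{sec:conclusion}

The three models, which nearly coincide for the linear loss, have different existence theories. Open balls allow every loss satisfying Assumption \ref{ass:loss}. Closed balls allow exactly the losses with a random mean. General costs allow exactly the products of convex and bipartite losses.

In the counterexamples for Theorem \ref{thm:closed}, the norm and the dimension depend on the loss, and the distribution is singular. We have not classified the losses for a single prescribed norm, or for distributions with densities. It would also be useful to describe the losses with a random mean as explicitly as Proposition \ref{prop:classification} does in the equivariant case. The threshold for abstention shows that such a description must involve the numerical values of the loss as well as its graph.

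\section*{Appendix}

\subsection*{Measurable selections and potentials}

We use three classical facts about Polish spaces.
\begin{itemize}
\item A Borel subset of a product with nonempty compact sections contains the graph of a Borel map \cite[Theorem 18.18]{Kechris}.
\item Countably many analytic sets with empty intersection have Borel supersets with empty intersection. This is Novikov's separation theorem \cite[Theorem 28.5]{Kechris}.
\item The supremum over one variable of a Borel function of two variables is universally measurable. If it is finite, then for each $\delta>0$ it is attained within $\delta$ by a universally measurable selector \cite[Propositions 7.47 and 7.50]{BS}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:select}]
The set $\{(u,a)\in\Lb\times\A:\ell(a)\le u\}$ is compact and has nonempty sections, which gives $\mathfrak s$. Since $\A_0$ is dense and $L$ is upward closed, the open sets $\{u:\ r_i<u_i+\delta\text{ for all }i\}$, for $r\in L\cap\Q^K$, cover $\Lb$. Take a finite subcover, and let $\mathfrak r_\delta(u)$ be the first $r$ whose set contains $u$.
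\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:potentials}]
The formula for $R_c(f)$ is a standard interchange; compare \cite{BM}. Integrating
\begin{equation}\label{eq:pointwise}
\ell_i(f(z))\le\Lambda_if(x)+c(x,z)
\end{equation}
against couplings of finite cost gives $R_c(f)\le\sum_i\int\Lambda_if\,d\mu_i$. For the reverse inequality, replace $\ell_i$ by $\min\{\ell_i,N\}$ in the definition of $\Lambda_if$. The resulting universally measurable functions $\Lambda_i^Nf$ take values in $[0,N]$ and increase to $\Lambda_if$. A $\delta$-optimal selector $z_i(x)$ satisfies $c(x,z_i(x))\le N+\delta$. The attack $\widetilde\mu_i=(z_i)_\#\mu_i$ therefore has payoff at least $\sum_i\int\Lambda_i^Nf\,d\mu_i-\delta$. Let $\delta\downarrow0$ and $N\to\infty$.

Each $\Lambda_if$ agrees with a Borel function outside a $\mu_i$-null Borel set. Give that function the value $\infty$ on the null set. By \eqref{eq:pointwise} we obtain a potential $g$ with $J(g)=R_c(f)$.

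Conversely, let $g$ be a potential and put $h_i(z):=\inf_x\{g_i(x)+c(x,z)\}$. Then $h(z)\in\Lb$, because $\Lb$ is closed, and the sets $\{h_i<r\}$ are analytic. The complement of $\Lb$ in $[0,\infty]^K$ is open and downward closed. It is thus a countable union of boxes
\[
O_k=\{u:\ u_i<r_{k,i}\text{ for all }i\in S_k\},
\]
with $S_k\ne\emptyset$ and $r_{k,i}$ positive and rational. For each $k$, the sets $\{h_i<r_{k,i}\}$, $i\in S_k$, have empty intersection. Novikov's theorem gives Borel supersets $B_{k,i}$ with empty intersection. Define
\[
h_i'(z):=\sup\big(\{0\}\cup\{r_{k,i}:\ k\text{ such that }i\in S_k\text{ and }z\notin B_{k,i}\}\big).
\]
The map $h'$ is Borel and $h'\le h$. For all $z$ and $k$, some $i\in S_k$ has $z\notin B_{k,i}$, so $h'(z)\notin O_k$. Hence $h'$ takes values in $\Lb$. The classifier $f:=\mathfrak s\circ h'$ satisfies $\Lambda_if\le g_i$ for every $i$.
\end{proof}

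\subsection*{A norm with prescribed intersections of balls}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
Let $\gamma(z):=(z,z^2,\dots,z^{2n})\in\R^{2n}$, and let $P_\zeta$ be the convex hull of $\gamma(\zeta_1),\dots,\gamma(\zeta_n)$. Any $2n$ distinct points of this curve are affinely independent. A point of $P_\zeta\cap P_{\zeta'}$ is therefore represented by the same probability measure on the entries of $\zeta$ and on those of $\zeta'$. It follows that polytopes $P_{\zeta^i}$ have a common point only if the tuples $\zeta^i$ have a common entry.

Let $|\cdot|$ be the Euclidean norm and $v(\zeta):=(1,\zeta)/|(1,\zeta)|\in\R^{n+1}$. Let $v_i(\zeta)\in(\R^{n+1})^K$ have $v(\zeta)$ in its $i$-th block and zeros elsewhere. Put
\[
E:=\R^{2n}\times(\R^{n+1})^K,\qquad x_i(\zeta):=(0,v_i(\zeta)).
\]
Let $\mathbb B$ be the convex hull of the following generators: the points $(y,0)$ with $|y|\le1$, and the points
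\[
\pm\big(\gamma(\zeta_l),-v_i(\zeta)\big),\qquad i\in\Y,\quad\zeta\in[0,1]^n,\quad l\le n.
\]
The set $\mathbb B$ is compact, convex and symmetric, and it spans $E$. So it is the unit ball of a norm. If $z$ is an entry of $\zeta$, then $(\gamma(z),0)\in x_i(\zeta)+\mathbb B$. This proves one implication.

For the other, we may assume that $|S|\ge2$. Let $(y,w)$ lie in all the balls, and abbreviate $v_i:=v_i(\zeta^i)$ and $P_i:=P_{\zeta^i}$. Put $\|w\|:=\sum_k|w_k|$, where the $w_k$ are the blocks of $w$. The second component of every point of $\mathbb B$ has $\|\cdot\|\le1$. So, for distinct $i,j\in S$,
\[
2=\|v_i-v_j\|\le\|w-v_i\|+\|w-v_j\|\le2.
\]
Equality in each block gives $w=sv_i+s'v_j$ with $s,s'\in[0,1]$. Since $\|w-v_i\|=1$, we have $s=s'$.

Write the point $(y,w-v_i)=(y,-(1-s)v_i+sv_j)$ as a convex combination of generators. Its second component has $\|\cdot\|=1$, and the Euclidean norm is strictly convex. Hence weight $1-s$ falls on generators with second component $-v_i$, and weight $s$ on generators with second component $v_j$. The map $v$ is injective and has positive first coordinate, so the second component determines both the tuple and the sign of a generator. Thus $y\in(1-s)P_i-sP_j$. In the same way, $y\in(1-s)P_j-sP_i$. Equating the two representations gives
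\[
(1-s)p_i+sp_i'=(1-s)p_j'+sp_j\qquad\text{with }p_i,p_i'\in P_i,\quad p_j,p_j'\in P_j.
\]
So $P_i\cap P_j\ne\emptyset$, which settles the case $|S|=2$.

If $|S|\ge3$, then $w$ is supported on the blocks $i,j$ for every pair in $S$, and so $w=0$. Then $s=0$, and $y\in P_i$ for every $i\in S$.
\end{proof}

\end{document}
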